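# Minimax Non-Parametric Inference for Max-Stable Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution function of a max-stable process takes a whole threshold function as its argument. This paper studies how accurately it can be estimated from $n$ independent copies, uniformly over all thresholds. The models are smoothness classes on a compact subset of $\mathbb R^D$. Each is defined by a bound on a moment, of order greater than two, of a norm that dominates a Hölder norm and is stable under smooth transformations. Over every such class with a sufficiently large moment bound, the rank-based Capéraà-Fougères-Genest estimator is minimax up to a constant factor, even among estimators that know the margins. For Hölder smoothness $\beta$ on $[0,1]^D$ and $b=\min(\beta,2)$, the minimax rate is $n^{-1/2}$ if $D<2b$ and $n^{-b/D}$ if $D>2b$. On the boundary $D=2b$, the power of the logarithmic correction is found for $D=1,2,4$. If $\beta\le2$ and $D>\beta$, the empirical distribution function is polynomially slower.

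**Key words:** Brown-Resnick process; extreme-value copula; minimax risk; Pickands dependence function; ranks
**MSC 2020:** 60G70, 62C20, 62G32

## 1 Introduction

Extreme-value copulas describe the dependence between maxima recorded at different places. Segers (2004) illustrates their use by the probability that a river stays below its dikes at two locations for a year. A dike can be overtopped anywhere along its length, however. The relevant object is then the probability that a max-stable process stays below a function. If that function is chosen after seeing the data, the estimate must be accurate for all functions at once.

At finitely many locations, the problem is to estimate a Pickands dependence function. The standard non-parametric estimators are those of Pickands (1981) and of Capéraà, Fougères, and Genest (1997), the latter abbreviated CFG. Segers (2004, Lemma 4.1) showed that the logarithm of the CFG estimator is a sample mean, and he minimized its asymptotic variance over endpoint corrections. Unknown margins and an arbitrary fixed number of locations are treated in Genest and Segers (2009) and Gudendorf and Segers (2011, 2012).

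Much less is known for processes, and the curse of dimensionality is a common argument for parametric models; see Davison, Padoan, and Ribatet (2012) and the discussion by Segers (2012). In the domain-of-attraction setting, de Haan and Lin (2003) estimate the exponent measure consistently. Einmahl and Segers (2021) prove asymptotic normality uniformly over sets of locations of bounded cardinality. Bücher, Choi, Effertz, and Volgushev (2026) linearize empirical tail dependence functions in high dimensions. To our knowledge, the optimal accuracy for the whole distribution function has not been determined.

The main result of this paper is that the rank-based CFG estimator attains this accuracy, up to a constant factor, simultaneously over the smoothness classes of Section 2.2. These classes are defined by a moment bound of order greater than two, which must be large enough. They include Hölder classes of every order. The estimator uses neither the smoothness nor the margins, and it has no tuning parameter.

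For Hölder classes the risk can be evaluated. If the underlying storm profiles have Lipschitz gradients, the whole distribution function is estimable at rate $n^{-1/2}$ in dimensions one, two and three. From dimension four onwards, no Hölder order gives this rate. Max-stability is essential to these rates: in the three-dimensional case, the worst-case error of the empirical distribution function is at least of order $n^{-2/5}$.

The starting point is that the summands in Segers' representation are $c$-transforms in the sense of optimal transport. Their metric entropy, and the resulting polynomial upper bounds for empirical transport costs, are known from Hundrieser, Staudt, and Munk (2022). Lower bounds do not transfer, because here the observations must be max-stable and have prescribed margins at every location. The main step is a construction that meets both constraints and loses only a constant factor in the relevant Rademacher average. It proves optimality even where the order of the risk is unknown.

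Two questions are left unanswered. For Hölder order $3/2$ in dimension three, the risk is located only between $n^{-1/2}$ and $n^{-1/2}\log n$. Also, the classes contain non-stationary processes, and the gain from assuming stationarity is not determined.

Section 2 introduces the models, and Section 3 bounds the risk of the estimators. Optimality and rates are the subject of Section 4. Section 5 collects the proofs.

## 2 Max-stable processes

### 2.1 Dependence function

Let $T\subset\mathbb R^D$ be compact and let $F(z)=\exp(-\mathrm e^{-z})$. A *max-stable process* will mean a random element $G$ of $C(T)$ with margins $F$ such that, for independent copies and every $m$, the process $G_1\vee\dots\vee G_m-\log m$ has the law of $G$. By de Haan (1984) and Giné, Hahn, and Vatan (1990), one may write

$$G=\max_{k\ge1}\,(\log W_k-\log\Gamma_k). \tag{1}$$

Here $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process. The $W_k$ are independent of it and are independent copies of a continuous process $W\ge0$ with $\mathrm EW(s)=1$ and $\mathrm E\max W<\infty$.

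For bounded $x\ge0$, put $\ell(x)=\mathrm E\sup_s x(s)W(s)$. This is the functional $D$-norm of Aulbach, Falk, and Hofmann (2013). If $T$ has two points, then $\ell(1-t,t)$ is the Pickands dependence function.

For $a:T\to[-\infty,\infty)$ bounded above and not identically $-\infty$, define

$$M_a(g)=\sup_{s\in T}\{g(s)+a(s)\},\qquad \Phi(a)=\log\ell(\mathrm e^a).$$

By (1), the variable $M_a(G)-\Phi(a)$ has distribution function $F$. With $\gamma$ denoting Euler's constant,

$$\mathrm EM_a(G)=\Phi(a)+\gamma,\qquad \Pr[G\le-a\text{ on }T]=\exp(-\mathrm e^{\Phi(a)}). \tag{2}$$

As $\Phi(a+c)=\Phi(a)+c$, it suffices to consider $\mathcal A=\{a:\sup a=0\}$. The loss of an estimator $\Psi$ is

$$\|\Psi-\Phi\|_{\mathcal A}=\sup_{a\in\mathcal A}|\Psi(a)-\Phi(a)|.$$

This loss bounds the uniform error in the distribution function. The map $u\mapsto\log\{1-\exp(-\mathrm e^u)\}$ is 1-Lipschitz, so a loss of $\delta$ also gives every exceedance probability, however small, within a factor $\mathrm e^{\delta}$.

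### 2.2 Smoothness classes

A normed space $(\mathbb B,\|\cdot\|)$ of functions on $T$ is called *admissible* if it has the following two properties.

**(B1)** It contains the constants and a non-constant function, and $\|1\|=1$. There are $C_0<\infty$ and $0<\theta\le1$ such that $\|f\|_\infty\le\|f\|$ and $|f(s)-f(t)|\le C_0\|f\|\,|s-t|^\theta$.

**(B2)** For each $\varphi\in C^\infty(\mathbb R^2)$, the map $(f,g)\mapsto\varphi(f,g)$ takes bounded subsets of $\mathbb B^2$ into bounded subsets of $\mathbb B$.

The leading example is the Hölder space $\Lambda^\beta$ on $[0,1]^D$, for $\beta>0$. Its members have derivatives of order $k=\lceil\beta\rceil-1$ that are Hölder continuous with exponent $\beta-k$. Thus $\Lambda^1$ consists of the Lipschitz functions and $\Lambda^2$ of the functions with Lipschitz gradient. Other examples are the Sobolev spaces $W^{k,p}$ on the cube with $kp>D$, and the Lipschitz functions on any compact set with more than one point.

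The paths in (1) have kinks where two terms cross, so smoothness is imposed on the terms. Fix $q>2$. Let $\mathcal P(\mathbb B,K)$ be the class of laws of max-stable processes that can be realized as

$$G=g_1\vee\dots\vee g_N,\qquad \mathrm E\sum_{k=1}^N(1+\|g_k\|)^q\le K, \tag{3}$$

where the finite number $N$ and the functions $g_k\in\mathbb B$ are random.

**Lemma 2.1** *Let $\mathbb B$ be admissible and let $W=\mathrm e^V$ in (1), with $V\in\mathbb B$. If $\mathrm E[\mathrm e^{\max V}(1+\|V\|)^q]<\infty$, then the law of $G$ belongs to $\mathcal P(\mathbb B,K)$ for some $K$.*

**Comments.** (i) For the Brown-Resnick processes (Kabluchko, Schlather, and de Haan 2009), $V=X-\frac12\operatorname{Var}X$ with $X$ centered Gaussian. By Fernique's theorem, the lemma applies to $\Lambda^\beta$ whenever $X$ has its paths there. In the Smith model $X$ is linear, so every $\beta$ is allowed.

(ii) For $\beta\le1$, the space $\Lambda^\beta$ is closed under maxima. Membership for some $K$ then simply means $\mathrm E\|G\|^q<\infty$.

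## 3 Capéraà-Fougères-Genest estimator

### 3.1 Estimators

Let $G_1,\dots,G_n$ be independent copies of $G$, with $n\ge2$. By (2), an unbiased estimator of $\Phi(a)$ is

$$\hat\Phi_n(a)=\frac1n\sum_{i=1}^nM_a(G_i)-\gamma.$$

For two locations, this is equation (15) of Segers (2004).

When the margins are unknown, one observes at each location $s$ an unknown, strictly increasing function of the values $G_i(s)$. The scores

$$\tilde G_i(s)=F^{-1}\Big(\frac1{n+1}\sum_{j=1}^n\mathbf 1\{G_j(s)\le G_i(s)\}\Big)$$

are still observable. The *rank-based* estimator $\tilde\Phi_n$ is obtained by using them in place of the $G_i$.

### 3.2 Risk bounds

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs, and put

$$\rho(n)=\sup_{\|f_1\|,\dots,\|f_n\|\le1}\mathrm E\sup_{a\in\mathcal A}\Big|\sum_{i=1}^n\varepsilon_iM_a(f_i)\Big|,\qquad R_n=\frac{\rho(n)}n. \tag{4}$$

Taking $f_i=1$ shows that $R_n\ge(2n)^{-1/2}$. Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $T$, $\mathbb B$, $q$ and $K$, but not on $n$.

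**Theorem 3.1** *If $\mathbb B$ is admissible, then $\mathrm E\|\hat\Phi_n-\Phi\|_{\mathcal A}\le CR_n$ uniformly over $\mathcal P(\mathbb B,K)$.*

**Theorem 3.2** *If $\mathbb B$ is admissible, then $\mathrm E\|\tilde\Phi_n-\hat\Phi_n\|_{\mathcal A}\le Cn^{-1/2}$ uniformly over $\mathcal P(\mathbb B,K)$. Hence Theorem 3.1 also holds for $\tilde\Phi_n$.*

If $a=-\infty$ outside a set of stations, both estimators use only the data from those stations. The bounds therefore apply to the copula of any finite network, with constants independent of the number of stations.

### 3.3 Confidence bands

With known margins, the error can be bounded from the data without any smoothness assumption. Let $n=2m$, and let $\hat\Phi'$ and $\hat\Phi''$ be computed from the two halves of the sample.

**Proposition 3.3** *For every max-stable process and $0<\alpha<1$,*

$$\Pr\Big[\|\hat\Phi'-\Phi\|_{\mathcal A}\le\|\hat\Phi'-\hat\Phi''\|_{\mathcal A}+\frac{\pi}{\sqrt{6m\alpha}}\Big]\ge1-\alpha.$$

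*For admissible $\mathbb B$, the expected width of this band is $O(R_n)$ uniformly over $\mathcal P(\mathbb B,K)$.*

## 4 Minimizing the maximal risk

### 4.1 Minimax risk

Infima in this section are over all estimators $\Psi$, possibly randomized, based on $G_1,\dots,G_n$. These estimators know the margins and may depend on the class.

**Theorem 4.1** *Let $\mathbb B$ be admissible and $q>2$. There is a constant $K_0$ such that, for $K\ge K_0$, $\mathcal P=\mathcal P(\mathbb B,K)$ and all $n\ge2$,*

$$cR_n\le\inf_\Psi\sup_{\mathcal P}\mathrm E\|\Psi-\Phi\|_{\mathcal A}\le\sup_{\mathcal P}\mathrm E\|\tilde\Phi_n-\Phi\|_{\mathcal A}\le CR_n.$$

*The same bounds hold for the uniform error in estimating the distribution function in (2).*

The lower bound persists near every process.

**Corollary 4.2** *Let $\mathbb B$ be admissible, let $\ell_0$ belong to any max-stable process, and let $0<\eta<1$. Consider the processes with dependence function $(1-\eta)\ell_0+\eta\ell$, where $\ell$ comes from $\mathcal P(\mathbb B,K_0)$. The minimax risk over these processes is at least $c\eta R_n/\ell_0(1)$.*

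### 4.2 Special case: Hölder classes

**Theorem 4.3** *Let $T=[0,1]^D$, $\mathbb B=\Lambda^\beta$ and $b=\beta\wedge2$. As $n\to\infty$,*

$$R_n\asymp\begin{cases}n^{-1/2}&\text{if }D<2b,\\ n^{-b/D}&\text{if }D>2b.\end{cases}$$

*If $D=2b$, then $R_n\le Cn^{-1/2}\log n$, and this is the exact order for $D=1$. If $D=2b\in\{2,4\}$, then*

$$c\Big(\frac{\log n}n\Big)^{1/2}\le R_n\le C\Big(\frac{\log n}n\Big)^{1/2}(\log\log n)^3. \tag{5}$$

The entropy integral alone gives the factor $\log n$ on the boundary, as in Hundrieser *et al.* (2022, Theorem 2.2). The square root in (5) is the phenomenon found for planar matchings by Ajtai, Komlós, and Tusnády (1984). The proof of (5) adapts ideas from that theory, as presented in Talagrand (2014).

**Comparison.** At finitely many locations, the empirical distribution function and the CFG estimator converge at the same rate. For processes they need not.

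**Proposition 4.4** *For $\beta>0$ and sufficiently large $K$,*

$$\sup_{\mathcal P(\Lambda^\beta,K)}\mathrm E\sup_{a\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{G_i\le-a\}-\Pr[G\le-a]\Big|\ge c\,n^{-\beta/(D+\beta)}.$$

If $\beta\le2$ and $D>\beta$, this exceeds the minimax risk by a power of $n$.

### 4.3 Special case: Brown-Resnick processes

The slow rates also occur in standard models. Let $X$ be centered Gaussian on $[0,1]^D$ with $X(0)=0$ and $\operatorname{Var}\{X(s)-X(t)\}=|s-t|^{2H}$, where $0<H<1$. Let $G$ be the associated Brown-Resnick process.

**Theorem 4.5** *Let $\Psi_n$ be $\hat\Phi_n$ or $\tilde\Phi_n$. If $D<2H$, then $\mathrm E\|\Psi_n-\Phi\|_{\mathcal A}=O(n^{-1/2})$. If $D\ge2H$, then $\mathrm E\|\Psi_n-\Phi\|_{\mathcal A}=O(n^{-H/D+\delta})$ for each $\delta>0$, while for every sample*

$$\|\Psi_n-\Phi\|_{\mathcal A}\ge c\,n^{-H/D}(\log n)^{-1/2}.$$

In the plane, the exponent of convergence is thus $H/2$. By Corollary 4.2 with $\mathbb B=\Lambda^H$, no estimator has a better exponent uniformly over small $\Lambda^H$ perturbations of the model.

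## 5 Proofs

The functionals $M_a$ are 1-Lipschitz on the separable space $C(T)$. Suprema over $\mathcal A$ that involve continuous paths may therefore be restricted to a countable set. Elsewhere, expectations are outer expectations if necessary.

### 5.1 Proofs for Section 2

**Proof of Lemma 2.1**

For closed $B\subset T$, we have $\min_B\max_iG_i\ge\max_i\min_BG_i$. Max-stability thus gives

$$\Pr[\min\nolimits_BG<z-\log m]\le\Pr[\min\nolimits_BG<z]^m,\qquad m=1,2,\dots \tag{6}$$

In particular, $\Pr[\min G\le z]\le C\exp(-c\,\mathrm e^{-z})$.

Among the functions $g_k=V_k-\log\Gamma_k$, retain those with $\max g_k\ge\min G$. Their maximum is $G$. Apply the Mecke formula for Poisson processes, noting that an added point can only increase $\min G$. After the substitution $z=\max V-\log\Gamma$, the expectation in (3) is at most

$$\mathrm E\Big[\mathrm e^{\max V}\int_{\mathbb R}(1+2\|V\|+|z|)^q\,\Pr[\min G\le z]\,\mathrm e^{-z}\,\mathrm dz\Big],$$

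which is finite. □

### 5.2 Proofs for Section 3

Three facts will be used repeatedly. First, $M_a(\lambda f)=\lambda M_{a/\lambda}(f)$ for $\lambda>0$. So if $\|f_i\|\le\lambda$, the expectation in (4) is at most $\lambda\rho(n)$.

Second, let the $h_i$ be 1-Lipschitz functions on Euclidean spaces with $h_i(0)=0$, and let $v_i(a)=(v_{ik}(a))_k$ be vectors. Then

$$\mathrm E\sup_a\Big|\sum_i\varepsilon_ih_i(v_i(a))\Big|\le3\,\mathrm E\sup_a\Big|\sum_{i,k}\varepsilon_{ik}v_{ik}(a)\Big|. \tag{7}$$

Maurer (2016) proves this without absolute values and with constant $\sqrt2$. To obtain (7), adjoin an index at which all $v_i$ vanish and treat the two signs separately.

The third fact is the following.

**Lemma 5.1** *The function $\rho$ is non-decreasing, and $\rho(m)\le2\rho(n)\{(m/n)^{1/2}+m/n\}$ for all $m\ge0$ and $n\ge1$.*

*Proof.* Monotonicity follows from $M_a(0)=0$. Subadditivity of $\rho$ settles the case $m>n$. For $1\le m\le n$, repeat each of $m$ functions $k=\lfloor n/m\rfloor\ge n/(2m)$ times. A sum of $k$ signs is symmetric, with mean absolute value at least $(k/2)^{1/2}$. Jensen's inequality gives $\rho(n)\ge\rho(km)\ge(k/2)^{1/2}\rho(m)$. □

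**Proof of Theorem 3.1**

Write $G_i=\max_kg_{ik}$ as in (3), so that $M_a(G_i)=\max_kM_a(g_{ik})$. Symmetrization and (7), applied conditionally on the $g_{ik}$, yield

$$n\,\mathrm E\|\hat\Phi_n-\Phi\|_{\mathcal A}\le6\,\mathrm E\sup_a\Big|\sum_{i,k}\varepsilon_{ik}M_a(g_{ik})\Big|.$$

For $j\ge0$, let $m_j$ count the pairs $(i,k)$ with $2^j\le1+\|g_{ik}\|<2^{j+1}$. Then $\mathrm Em_j\le nK2^{-jq}$. By Lemma 5.1, the right-hand side is at most

$$6\sum_j2^{j+1}\mathrm E\rho(m_j)\le24\rho(n)\sum_j2^j\big(K^{1/2}2^{-jq/2}+K2^{-jq}\big).$$

The series converges because $q>2$. □

**Proof of Theorem 3.2**

It suffices to show that $\mathrm E\|\tilde G_1-G_1\|_\infty\le Cn^{-1/2}$. Put

$$v(z)=F(z)\wedge\{1-F(z)\},\qquad \omega(G)=\min_sv(G(s)).$$

With $L=\max_k\|g_k\|$ in (3), we have $\mathrm EL\le K$, $\|G\|_\infty\le L$ and $|G(s)-G(t)|\le C_0L|s-t|^\theta$.

*Step 1: for each $0<r<1$, $\mathrm E\omega^{-r}$ is bounded uniformly over the class.* The variable $\max G$ is Gumbel with location $\Phi(0)\le K$. Since $1/\{1-F(z)\}\le1+\mathrm e^z$, this bounds $\mathrm E\max_s\{1-F(G(s))\}^{-r}$.

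For the lower tail, take $r<r'<1$. Let $B$ be the closed ball in $T$ of radius $\delta$ about a point of $T$. Choosing first $\eta$ and then $\delta$ small,

$$\Pr[\min\nolimits_BG<0]\le F(\eta)+C_0K\delta^\theta/\eta\le\mathrm e^{-r'}.$$

By (6), $\Pr[\max_B\mathrm e^{-G}>m]\le\mathrm e^{-r'm}$. As $F(G)^{-r}=\exp(r\mathrm e^{-G})$, a finite cover of $T$ by such balls completes the step.

*Step 2: a weighted empirical process.* Let $F_s$ be the empirical distribution function of $G_2(s),\dots,G_n(s)$, and put

$$\Delta=(n-1)^{1/2}\sup_{s,z}\frac{|F_s(z)-F(z)|}{v(z)^{1/4}}.$$

This is the supremum of the empirical process indexed by the functions

$$h_{s,z}(G)=v(z)^{-1/4}\begin{cases}\mathbf 1\{G(s)\le z\}&\text{if }F(z)\le1/2,\\ \mathbf 1\{G(s)>z\}&\text{otherwise.}\end{cases}$$

They have envelope $\omega^{-1/4}$. Those with $v(z)\le\eta$ lie in the single bracket $[0,\omega^{-1/4}\mathbf 1\{\omega\le\eta\}]$, whose squared $L^2$-size is at most $\eta^{1/4}\mathrm E\omega^{-3/4}$.

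The remaining $z$ form an interval of length $O(\log(1/\eta))$. On it, $v^{-1/4}$ is bounded by $\eta^{-1/4}$ and is $\eta^{-5/4}$-Lipschitz. Divide the range of $(s,z)$ into cells of diameter at most $\delta$, none crossing the median of $F$. By Markov's inequality for $L$ and the boundedness of $F'$, the indicator is constant on a given cell except with probability $C\delta^{\theta/2}$. Each cell thus gives a bracket of size at most

$$C(\eta^{-5/4}\delta+\eta^{-1/4}\delta^{\theta/4}).$$

Taking $\delta$ to be a high power of $\eta$ shows that the bracketing numbers are polynomial, uniformly over the class. A bounded bracketing integral and an envelope bounded in $L^2$ give $\mathrm E\Delta^2\le C$ (van der Vaart and Wellner 1996, Theorems 2.14.2 and 2.14.5).

*Step 3: the scores.* Fix $s$, and write

$$U=F(G_1(s)),\quad \tilde U=F(\tilde G_1(s)),\quad v=v(G_1(s)),\quad y=(1+\Delta)n^{-1/2}v^{-3/4}.$$

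Then $|\tilde U-U|\le n^{-1/2}\Delta v^{1/4}+1/n$ and $\tilde U\wedge(1-\tilde U)\ge1/(n+1)$. We use the elementary bounds

$$|F^{-1}(u)|\le C\log\frac1{u\wedge(1-u)},\qquad (F^{-1})'(u)\le\frac2{u\wedge(1-u)}.$$

If $v<1/n$, then $|\tilde G_1(s)-G_1(s)|\le C\log(1/v)\le Cv^{-1/4}\le Cy$.

If $v\ge1/n$, then $|\tilde U-U|\le yv$. The error in the score is at most $4y$ when $y\le1/2$, and at most $C\log(n+1)$ otherwise.

In all cases, the error is at most $Cy+Cy^{5/4}\log(n+1)$. Replacing $v$ by $\omega(G_1)$ makes the bound uniform in $s$. Since $\Delta$ is independent of $G_1$ and $\frac34\cdot\frac54<1$, Steps 1 and 2 give

$$\mathrm E\|\tilde G_1-G_1\|_\infty\le Cn^{-1/2}+Cn^{-5/8}\log(n+1)\le Cn^{-1/2}.\qquad\square$$

**Proof of Proposition 3.3**

This is the usual symmetrization by an independent copy. Condition on the first half of the sample, and choose $a$ at which $|\hat\Phi'-\Phi|$ is within $\eta$ of its supremum. Then

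$$\|\hat\Phi'-\Phi\|_{\mathcal A}\le\|\hat\Phi'-\hat\Phi''\|_{\mathcal A}+|\hat\Phi''(a)-\Phi(a)|+\eta.$$

Conditionally, $\hat\Phi''(a)-\Phi(a)$ has mean zero and variance $\pi^2/(6m)$. Apply Chebyshev's inequality and let $\eta\downarrow0$. The width is bounded through Theorem 3.1 and $R_m\le2R_n$. □

### 5.3 Proofs for Section 4

**Proof of Theorem 4.1**

Only the lower bound remains. The idea is to attach a large bump to one or the other of two spectral functions. This does not change their sum, so the margins are preserved. A suitable threshold, however, detects only the bump in the function that carries it.

*Step 1: room for the bump.* By (B1), there is $h\in\mathbb B$ with minimum $0$ and maximum $1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and has $\chi(1)=1$. The functions $\psi_1=\chi(h)$ and $\psi_2=\chi(1-h)$ belong to $\mathbb B$ and attain the value $1$. Their zero sets $T_1,T_2$ are non-empty and cover $T$.

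Let $\mathcal A_l$ consist of the $a\in\mathcal A$ that equal $-\infty$ off $T_l$. Define $\rho_l$ by (4) with $\mathcal A_l$ in place of $\mathcal A$. For each $a\in\mathcal A$, there are $a_l\in\mathcal A_l$ such that

$$M_a(f)=\max_{l=1,2}\{M_{a_l}(f)+c_l\},\qquad c_l=(-2)\vee\sup_{T_l}a,$$

whenever $\|f\|\le1$. The truncation at $-2$ is harmless because one $c_l$ is zero and $|M_{a_l}(f)|\le1$. By (7),

$$\rho(m)\le3\{\rho_1(m)+\rho_2(m)+4m^{1/2}\}.$$

Also $\rho_l(m)\ge(m/2)^{1/2}$. For given $m$, we can therefore choose $l$ with $\rho_l(m)\ge\rho(m)/24$. Write $\psi=\psi_l$, and choose $s_*$ with $\psi(s_*)=1$.

*Step 2: a family with identical margins.* Let $\|f_1\|,\dots,\|f_m\|\le1$. Put

$$\kappa=\mathrm e^2,\qquad w_j=\mathrm e^{f_j-1}\in[\mathrm e^{-2},1],\qquad r_j=2+\kappa-w_j-\kappa\psi.$$

For $\sigma\in\{-1,1\}^m$, form the $m$ triples

$$(w_j,\ 1+\kappa\psi,\ r_j)\quad\text{if }\sigma_j=1,\qquad (w_j+\kappa\psi,\ 1,\ r_j)\quad\text{if }\sigma_j=-1.$$

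Every triple sums to $3+\kappa$. Let $W_\sigma$ be $3/(3+\kappa)$ times a uniform choice among these $3m$ functions. Then $\mathrm EW_\sigma(s)=1$ for all $s$, and (1) defines a max-stable process with dependence function $\ell_\sigma$.

All $3m$ functions take values in $[\mathrm e^{-2},2+\kappa]$. With $Q=\mathrm e^2(2+\kappa)$, only the terms of (1) with $\Gamma_k\le Q\Gamma_1$ can contribute. Call them *relevant*. Given $\Gamma_1$, their number $N$ is one plus a Poisson variable with mean $(Q-1)\Gamma_1$. In particular, $\mathrm EN=Q$.

By (B2), $\|\log W_\sigma\|\le C$. Hence (3) holds with

$$K_0=\mathrm E\big[N(1+C+\log Q+|\log\Gamma_1|)^q\big]<\infty.$$

This constant does not depend on $m$, $\sigma$ or the $f_j$.

*Step 3: separation.* For $a\in\mathcal A_l$, let $x_a$ equal $\mathrm e^a$, except that $x_a(s_*)=\mathrm e^{-2}$. Then $\log x_a\in\mathcal A$, and

$$\begin{aligned}
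\sup x_aw_j&=\mathrm e^{M_a(f_j)-1},&\qquad \sup x_a(1+\kappa\psi)&=1+\mathrm e^{-2},\\
\sup x_a(w_j+\kappa\psi)&=1+\mathrm e^{-2}w_j(s_*),& \sup x_a&=1.
\end{aligned}$$

Consequently, for a function $\bar\ell$ not depending on $\sigma$,

$$\ell_\sigma(x_a)=\bar\ell(a)+\frac1{2m(3+\kappa)}\sum_{j=1}^m\sigma_jd_j(a), \tag{8}$$

where

$$d_j(a)=\mathrm e^{M_a(f_j)-1}-1+\mathrm e^{-2}\{1-w_j(s_*)\}.$$

Let $\sigma$ be uniformly distributed, and put $S=\mathrm E\sup_{a\in\mathcal A_l}|\sum_j\sigma_jd_j(a)|$.

The quantity $\mathrm e^{M_a(f_j)-1}-\mathrm e^{-1}$ differs from $d_j(a)$ by a constant of modulus at most one. Moreover, $M_a(f_j)$ is an $\mathrm e^2$-Lipschitz function of this quantity that vanishes at zero. By (7),

$$\mathrm E\sup_{a\in\mathcal A_l}\Big|\sum_j\sigma_jM_a(f_j)\Big|\le3\mathrm e^2(S+m^{1/2}).$$

The choice $f_j=0$ gives $d_j=-(1-\mathrm e^{-1})(1-\mathrm e^{-2})$, and hence $S\ge m^{1/2}/3$. The supremum of $S$ over all choices is therefore at least $\rho_l(m)/(12\mathrm e^2)$. Fix the $f_j$ so that $S\ge c\rho(m)$.

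*Step 4: unobserved signs.* We finish with an argument familiar from lower bounds in classification (Devroye, Györfi, and Lugosi 1996, Chapter 14). Take $m=\lceil2Q\rceil n$. Generate the sample from (1), giving each Poisson point a label in $\{1,\dots,m\}\times\{1,2,3\}$ independently of $\sigma$.

Let $\mathcal J$ be the set of indices $j$ that occur in labels of relevant points. It is independent of $\sigma$, and $\mathrm E|\mathcal J|\le nQ\le m/2$. Thus $\Pr[j\notin\mathcal J]$ has a common value $p\ge1/2$.

Condition on the Poisson points, their labels, the signs $(\sigma_j)_{j\in\mathcal J}$, and any auxiliary randomization. An estimator $\hat\ell$ is then fixed, while the other signs remain independent and symmetric. By (8) and the triangle inequality applied to these signs and their negatives,

$$\mathrm E\sup_a|\hat\ell(x_a)-\ell_\sigma(x_a)|\ge\frac{\mathrm E\sup_a|\sum_{j\notin\mathcal J}\sigma_jd_j(a)|}{2m(3+\kappa)}\ge\frac{pS}{2m(3+\kappa)}\ge cR_n.$$

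The middle step is Jensen's inequality with respect to $\mathcal J$. The last uses $\rho(m)\ge\rho(n)$.

Finally, $1\le\ell_\sigma(x_a)\le3$. The maps $u\mapsto\log u$ and $u\mapsto\mathrm e^{-u}$ are bi-Lipschitz on $[1,3]$, and any estimator may be truncated to the corresponding range. This proves both lower bounds. □

**Proof of Corollary 4.2**

Let $G^0$ have dependence function $\ell_0$ and be independent of $G$. The process $\{G^0+\log(1-\eta)\}\vee\{G+\log\eta\}$ has dependence function $(1-\eta)\ell_0+\eta\ell$. An estimator for it thus yields a randomized estimator of $\ell$. For $\ell=\ell_\sigma$, truncating, exponentiating and solving for $\ell$ multiply the error by at most $3\ell_0(1)/\eta$. Apply Step 4 above. □

**Proof of Theorem 4.3: upper bounds**

The unit ball of $\Lambda^\beta$ is bounded in $\Lambda^2$ for $\beta>2$, so we may assume $\beta=b$. Put

$$d_b(a,a')=\sup_{\|f\|_{\Lambda^b}\le1}|M_a(f)-M_{a'}(f)|.$$

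*Step 1: reduction to smooth thresholds.* For $b\in\{1,2\}$, we construct functions $u_a$, supported in a fixed cube and bounded in $\Lambda^b(\mathbb R^D)$, such that

$$d_b(a,a')\le\|u_a-u_{a'}\|_\infty. \tag{9}$$

For $b=1$, the function $u_a(t)=M_a(-|\cdot-t|)$ is 1-Lipschitz. For $\|f\|\le1$ it satisfies $M_a(f)=\max_{t\in T}\{f(t)+u_a(t)\}$.

For $b=2$, we use the regularization of Lasry and Lions (1986). Let $L$ bound the Lipschitz constants of the gradients in the unit ball. The function

$$\bar a(s)=\inf_{\|f\|\le1}\{M_a(f)-f(s)\}$$

takes values in $[-2,0]$ and dominates $a$. It follows that $M_{\bar a}=M_a$ on the unit ball. Moreover, $h(s)=L|s|^2-\bar a(s)$ is $L$-strongly convex on $T$, so its convex conjugate $h^*$ has a $(1/L)$-Lipschitz gradient. Put

$$u_a(t)=\max_{s\in T}\{\bar a(s)-L|s-t|^2\}=h^*(2Lt)-L|t|^2.$$

For $\|f\|\le1$, the convex function $f+L|\cdot|^2$ is the maximum of its tangent planes. Hence $f(s)=\max_{t\in T'}\{\tilde f(t)-L|s-t|^2\}$ for some function $\tilde f$ and a fixed cube $T'\supset T$. Thus $M_a(f)=\max_{T'}(\tilde f+u_a)$.

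In both cases, multiplying $u_a$ by a fixed smooth cut-off gives (9).

*Step 2: entropy.* Bounded sets of $\Lambda^2$ on a cube have uniform $\delta$-entropy $O(\delta^{-D/2})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). By (9), so does $(\mathcal A,d_2)$.

For $b<2$, extension and mollification approximate the unit ball of $\Lambda^b$, within $C\delta^b$, by functions of $\Lambda^2$-norm at most $\lambda=C\delta^{b-2}$. Multiplying a $\delta^2$-net for $d_2$ by $\lambda$ therefore gives a $C\delta^b$-net for $d_b$. So the $\delta$-entropy of $(\mathcal A,d_b)$ is $O(\delta^{-D/b})$. Dudley's entropy bound yields

$$R_n\le C\inf_{0<\eta<1/2}\Big\{\eta+n^{-1/2}\int_\eta^1\delta^{-D/(2b)}\,\mathrm d\delta\Big\}.$$

This proves all upper bounds except (5).

*Step 3: the cases $D=2b\in\{2,4\}$.* Expand $u_a=\sum_{k\ge0}\sum_lc_{kl}2^{-kD}\psi_{kl}$ in a sufficiently regular, compactly supported orthonormal wavelet basis. At most $C2^{kD}$ indices occur at level $k$. The standard coefficient bounds for $\Lambda^b$ and $W^{b,2}$ (Meyer 1992) give

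$$|c_{kl}|\le C,\qquad \sum_k2^{-kD}\sum_lc_{kl}^2\le C.$$

Changing the coefficients at level $k$ by at most $h$ changes the function by at most $C2^{-kb}h$.

Put $J=\lceil\log_2n\rceil$ and $L=\lceil\log_2J\rceil$. Partition $\mathcal A$ according to the integers

$$p_k=1+\Big\lfloor J2^{-kD}\sum_lc_{kl}^2\Big\rfloor,\qquad 0\le k\le J.$$

Their sum is at most $CJ$, so there are at most $2^{CJ}$ parts. Fix one part.

To cover it at radius $C2^{-mb}$, where $m\le J$, discard the levels above $m$. At level $k=m-j$, round the coefficients towards zero to multiples $h_j\nu_l$ of $h_j=2^{-jb}(1+j)^{-2}$.

As $|\nu_l|\le C/h_j$, the levels with $j>L$ contribute at most

$$C2^{mD}\sum_{j>L}(1+j)2^{-jD}\le C2^{mD}/J$$

to the entropy. For $j\le L$, use instead

$$\sum_l|\nu_l|\le\sum_l\nu_l^2\le B:=2^{mD}(1+j)^4p_{m-j}/J.$$

There are at most $\{2\mathrm e(1+N/B)\}^B$ vectors in $\mathbb Z^N$ with $\sum_l|\nu_l|\le B$, and here $N/B\le CJ$. The entropy at radius $C2^{-mb}$ is therefore at most

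$$H_m=C2^{mD}L^5J^{-1}\sum_{j=0}^{L\wedge m}p_{m-j}.$$

By chaining and the Cauchy-Schwarz inequality, the expectation in (4), restricted to this part, is at most

$$Cn^{1/2}\Big(1+\sum_{m=0}^J2^{-mb}H_m^{1/2}\Big)\le C(nJ)^{1/2}L^3.$$

By the bounded-differences inequality, each restricted supremum is sub-Gaussian about its mean with variance proxy $n$. Taking the maximum over the parts adds at most $C(nJ)^{1/2}$. □

**Proof of Theorem 4.3: lower bounds**

The functions $f_t=-|\cdot-t|^b$, $t\in T$, are bounded in $\Lambda^\beta$. Choose $t_1,\dots,t_n$ at mutual distances at least $\delta=cn^{-1/D}$. If some sign is positive, let $a=0$ on $\{t_i:\varepsilon_i=1\}$ and $a=-\infty$ elsewhere. Then

$$\sum_i\varepsilon_iM_a(f_{t_i})\ge\delta^b\,\#\{i:\varepsilon_i=-1\}.$$

Hence $R_n\ge cn^{-b/D}$. Together with $R_n\ge(2n)^{-1/2}$, this settles the case $D\ne2b$.

Now let $D=2b\in\{1,2,4\}$. Consider smooth functions $u$ supported in the interior of $T$. If $b\le1$ and $u$ has $b$-Hölder constant at most one, then $u(t)=M_a(f_t)$ with $a=u$. If $b=2$ and the Hessian of $u$ has norm at most one, the same identity holds with

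$$a(s)=\inf_{t'}\{u(t')+|s-t'|^2\}.$$

Indeed, $M_a(f_t)\le u(t)$ by definition, and convexity gives equality at $s=t+\nabla u(t)/2\in T$. In both cases, normalizing $a$ subtracts a bounded constant. It follows that

$$\mathrm E\sup_u\sum_i\varepsilon_iu(t_i)\le C\rho(n)+Cn^{1/2}\le C\rho(n). \tag{10}$$

By monotonicity of $\rho$, it suffices to treat $n=2^{(J+2)D}$. Let the $t_i$ be the centers of the dyadic cubes of level $J+2$. Take a smooth $\varphi$ with values in $[0,1]$, supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$. For each dyadic cube $I$ of level $1,\dots,J$, let $\varphi_I$ be its rescaling to $I$, and put

$$Z_I=(n|I|)^{-1/2}\sum_i\varepsilon_i\varphi_I(t_i).$$

Then $2^{-D}\le\mathrm EZ_I^2\le1$ and $\mathrm EZ_I^4\le3$. For $I\subset I'$, we have $0\le\mathrm EZ_IZ_{I'}\le(|I|/|I'|)^{1/2}$.

For $D=1$, take $u=c\sum_I|I|^{1/2}\operatorname{sign}(Z_I)\varphi_I$. Its $\frac12$-Hölder constant is at most one for small $c$, because $\sum_k2^{-k/2}(1\wedge2^kh)\le Ch^{1/2}$. The left side of (10) is then at least

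$$cn^{1/2}\sum_I|I|\,\mathrm E|Z_I|\ge cn^{1/2}J.$$

For $D\in\{2,4\}$, let $v_k$ be the sum of $|I|^{1/2}Z_I\varphi_I$ over the cubes of level at most $k$. Fix $x$, and let $I_k$ be the cube of level $k$ containing it.

A partial derivative of order $b$ of $v_k$ at $x$ has the form $\sum_{l\le k}\lambda_lZ_{I_l}$, with bounded deterministic $\lambda_l$. These are Rademacher sums whose increments from $k$ to $k'$ have variance at most $C|k-k'|$. By Dudley's bound, their expected maximum modulus over $k\le J$ is at most $CJ^{1/2}$. The oscillation of the derivative over $I_k$ is at most

$$C\sum_{l\le k}2^{l-k}|Z_{I_l}|\le C\max_{l\le J}|Z_{I_l}|,$$

and the right-hand side also has mean at most $CJ^{1/2}$.

Call $I_k$ *active* if, for every $l\le k$, all derivatives of order $b$ of $v_l$ are bounded by $\lambda J^{1/2}$ on $I_l$. A given cube is inactive with probability at most $C/\lambda$. For a large constant $\lambda$, the fourth-moment bound gives $\mathrm E[Z_I^2;\,I\text{ active}]\ge2^{-D-1}$. Put

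$$u=\frac1{D\lambda J^{1/2}}\sum_{I\text{ active}}|I|^{1/2}Z_I\varphi_I.$$

On each cube of level $J$, the sum equals $v_k$ for the last active level $k$, or zero if there is none. All derivatives of order $b$ of $u$ are therefore bounded by $1/D$, so $u$ is allowed in (10). Finally,

$$\mathrm E\sum_i\varepsilon_iu(t_i)=\frac{n^{1/2}}{D\lambda J^{1/2}}\sum_I|I|\,\mathrm E[Z_I^2;\,I\text{ active}]\ge c(nJ)^{1/2}.\qquad\square$$

**Proof of Proposition 4.4**

Let $m\ge8$ be the least integer with $m^{D+\beta}\ge n$. Divide $T$ into $N=m^D$ equal cubes, with centers $s_j$ and bumps $\varphi_j$ as above. Put $\eta=m^{-\beta}/2$, and let $W$ be uniform on the $2N$ functions $1\pm\eta\varphi_j$. The norm of $\log W$ is bounded. The process is therefore in the class, by the argument in Step 2 of the proof of Theorem 4.1.

For any set $B$ of at least two centers,

$$\Pr[G\le0\text{ on }B]=\exp\{-1-\eta|B|/(2N)\}.$$

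An observation with $\Gamma_1<1$ exceeds zero somewhere on every such $B$. Any other observation exceeds zero at $s_j$ only through a point with $1\le\Gamma_k<1+\eta$ and $W_k=1+\eta\varphi_j$. The expected number of these points in the sample, summed over $j$, is $n\eta/2\le N/4$.

With probability at least $1/2$, there is thus a set $B_1$ of at least $N/2$ centers without such points. The empirical distribution function has the same value for $B_1$ as for any two-point subset of $B_1$. The true values differ by at least $c\eta$, so one of the two errors is at least $c\eta/2$. □

**Proof of Theorem 4.5**

The paths of $X$ belong to $\Lambda^\beta$ for every $\beta<H$. The upper bounds follow from Lemma 2.1 and Theorems 3.1, 3.2 and 4.3.

For the lower bound, put $m=\lceil(2n)^{1/D}\rceil$, $S=\{1/m,\dots,1\}^D$ and $N=m^D$. The spectral representation of $X$ gives

$$\operatorname{Var}\sum_{s\in S}\lambda_sX(s)=c\int\Big|\sum_s\lambda_s(\mathrm e^{\mathrm i\langle\xi,s\rangle}-1)\Big|^2\frac{\mathrm d\xi}{|\xi|^{D+2H}}\ge cm^{-2H}\sum_s\lambda_s^2.$$

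For the inequality, restrict the integral to $[-\pi m,\pi m]^D$ and use Parseval's identity. On $S$, we may therefore write $V=X-\frac12\operatorname{Var}X$ as $V'+\tau\zeta$. Here $\tau=cm^{-H}$, and $\zeta$ is a standard normal vector independent of $V'$.

The function $a\mapsto\mathrm E\max_S(V+a)-N^{-1}\sum_sa(s)$ on $\mathbb R^S$ is convex and differentiable. It is unchanged by adding constants and is coercive modulo constants. At a minimizer $a_0$, its gradient vanishes, which says that the maximizer of $V+a_0$ is uniform on $S$. Normalize $a_0$ to have maximum zero. For non-empty $B\subset S$, let $a_B=a_0$ on $B$ and $a_B=-\infty$ elsewhere on $T$.

Let $|B|\le n$, and put $\delta_B=M_{a_{S\setminus B}}(V)-M_{a_B}(V)$. Then $\Pr[\delta_B>0]\ge1/2$.

Nazarov's inequality (Chernozhukov, Chetverikov, and Kato 2017) states that, for any constants $y_s$, the variable $\max_s(y_s+\tau\zeta_s)$ falls in a given interval of length $\eta$ with probability at most $(\eta/\tau)(\sqrt{2\log N}+2)$. Choose $\eta$ to make this bound $1/8$. Conditioning on $V'$ and $(\zeta_s)_{s\in B}$ gives $\Pr[\delta_B>\eta]\ge3/8$.

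Choose $C$ with $\Pr[\min_TV<-C]\le1/8$. Then

$$\ell(\mathrm e^{a_S})-\ell(\mathrm e^{a_B})=\mathrm E\big[\mathrm e^{M_{a_S}(V)}-\mathrm e^{M_{a_B}(V)}\big]\ge\tfrac14\mathrm e^{-C}(1-\mathrm e^{-\eta}).$$

Since $\ell(\mathrm e^{a_S})\le\ell(1)$, we obtain $\Phi(a_S)-\Phi(a_B)\ge c\eta$ for every such $B$.

Given the sample, form $B$ by choosing one maximizer of $G_i+a_S$ for each $i$. In the rank-based case, use $\tilde G_i+a_S$ instead. Then $\Psi_n(a_B)=\Psi_n(a_S)$, so one of the two errors is at least $c\eta/2$. Errors are unchanged when a constant is added to $a$, and $\eta\asymp n^{-H/D}(\log n)^{-1/2}$. □
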